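# The Price of Learning the Router in Federated Mixtures of Adaptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated mixture of adaptors shares $C$ adaptors of rank $r$ among all clients and leaves each client a router of only $C$ numbers. We show that having to learn the router reduces the speedup from $K$ clients to $\sqrt K$. For a frozen $d\times d$ layer and stateless, data-scarce clients that upload adaptor-sized messages, the minimax personalization error is $\tilde\Theta(C+Crd/\sqrt K)$, in units of a client's noise variance. If clients are told their clusters, $\tilde O(Crd/K)$ is attainable. The characterization holds when $K\ge d^{1+\varepsilon}$ and $Cr$ is at most a small power of $d$. The upper bound is attained in polynomial time for all smooth, strongly convex losses, without cluster separation or a warm start. The lower bound needs no hardness conjecture, and it does not weaken when the messages are polynomially longer than the adaptors.

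## 1 Introduction

Almansoori, Horváth and Takáč [1] proposed FLoRAL, in which client $k$ adds $\sum_c\pi^k_c\mathbf L_c$ to a base layer. The low-rank adaptors $\mathbf L_c$ are federated. The router $\boldsymbol\pi^k$ is small enough for a stateless client to relearn it whenever it participates. The adaptors have about $Crd$ parameters, so one hopes that $K$ clients can learn them with error $Crd/K$ while each uploads about $Crd$ numbers.

The obstacle is circular: routing needs good adaptors, and training the adaptors needs good routing. The main convergence theorem of [1] has a linear speedup, but it assumes that the mismatch between learned and true routers decays. Their experiments suggest that this mismatch matters. On one low-data task, accuracy is 87.6% with optimal routing and 46.0% with learned routing.

We determine the cost of this circularity when the base is frozen, as is usual in LoRA fine-tuning [2]. No parameter-efficient stateless algorithm can avoid it.

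**Contributions.**

1. We prove that every stateless protocol has error $\tilde\Omega(Crd/\sqrt K)$ on some clustered population. The server may have unlimited computation, memory and downlink. The bound is the same for all message lengths from $d$ to $d^{1+\delta}$ bits.
2. We give a matching polynomial-time protocol for soft mixtures, in which every client may have a different smooth, strongly convex loss.
3. We show that optimal routing gives error $\tilde O(Crd/K)$ with the same message length. Learning the router therefore squares the number of clients needed for a given error.
4. We show that the exponent $1/2$ persists for stateful clients and any number of rounds.

## 2 Related Work

**Clustered and multi-task learning.** IFCA [3], FedEM [4] and Federated-Clustering [5] learn mixtures of full models. Chen et al. [6] learn mixtures of low-rank models from centralized data. CoLoRA [7] shares low-rank factors across clients. Its guarantee requires the average of the clients' updates to reveal these factors, whereas in our hard population that average is zero.

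**Low-rank Gaussian mixtures.** The closest work is by Lyu and Xia [8], who study centralized samples from $\frac12\mathcal N(\mathbf L,\mathbf I)+\frac12\mathcal N(-\mathbf L,\mathbf I)$. Maximum likelihood has squared error $\tilde O(rd/K)$ once $\|\mathbf L\|_F\gtrsim1$, while their spectral method needs squared singular values of order $d/\sqrt K$. In rank one, they give evidence from the low-degree conjecture that efficient algorithms cannot do better. We prove this threshold unconditionally for short messages, with the sharp dependence on rank and number of components. Our protocol uses the same second-moment statistics as their initialization and tensor SVD [9].

**Communication and memory.** Dudeja and Hsu [10] bound the product of samples, passes and memory for tensor PCA and related problems. Recent memory–sample trade-offs appear in [11, 12]. In such trade-offs the sample requirement falls as the budget grows. Our stateful bound has this form and uses the Hellinger method of [13, 14]. It loses powers of $Cr$, because the message length itself grows with $Cr$. Our stateless bound removes this loss. Its proof truncates the posterior density, as in [15, 12], and follows a moment matrix as a martingale, an idea from stochastic localization [16].

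**Low-rank optimization.** Our protocol builds on randomized and noisy subspace iteration [17, 18], and on enlarging the rank to compensate for conditioning [19].

## 3 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $s_i(\cdot)$ for the $i$-th largest singular value. We fix $\kappa\ge1$ and $\varepsilon\in(0,1/2]$, set $\delta=\varepsilon/400$, and take $d$ sufficiently large. The symbols $\lesssim$, $O$ and $\Omega$ hide constants that depend only on $\kappa$ and $\varepsilon$. Tildes also hide powers of $\log d$.

### 3.1 Federated Learning with a Frozen Base

The variable $\mathbf W\in\mathbb R^{d\times d}$ is the update to the base layer. A *population* is a distribution $\mathcal K$ over clients. Client $k$ has a loss $f^k$ with minimizer $\mathbf W^k$. After training, a new client $k\sim\mathcal K$ reads the training transcript, uses its own data, and outputs $\hat{\mathbf W}$. The *error* is
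$$\mathcal E=\mathbb E\|\hat{\mathbf W}-\mathbf W^k\|_F^2 .$$
Under Assumption 4.1 below, this is within constant factors of the excess loss.

### 3.2 Parameter-Efficient Protocols

In a *stateless protocol*, $K$ independent clients from $\mathcal K$ arrive in order. Each sees the public randomness and all earlier messages, computes on its own data, and uploads $b$ bits. This covers rounds with parallel cohorts. It also covers anonymous clients sampled with replacement who draw fresh minibatches, in which case $K$ counts participations. Stateless FLoRAL with a frozen base and finite precision is such a protocol, with $b=\tilde O(Crd)$.

In a *stateful protocol*, the same $K$ clients keep their data and write on a public blackboard for any number of rounds. Each writes at most $b$ bits in total.

*Optimal routing* means that every client is told its own router. Otherwise, routing is *learned*.

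## 4 Analysis

**Assumption 4.1 (Smoothness and strong convexity).** Each $f^k$ is $1$-strongly convex and $\kappa$-smooth.

**Assumption 4.2 (Gradient noise).** Each client can make $H\ge\log^2d$ adaptive queries. A query at $\mathbf W$ returns $\nabla f^k(\mathbf W)+\sigma\mathbf Z$, where $\mathbf Z$ has fresh standard normal entries.

**Assumption 4.3 (Mixture of adaptors).** We have $\mathbf W^k=\sum_{c=1}^C\pi_c^k\mathbf L_c$, where $\boldsymbol\pi^k$ is a probability vector, $\operatorname{rank}\mathbf L_c\le r$, and $\|\mathbf L_c\|_F^2\le d\sigma^2/H$.

The norm bound describes scarce data: an adaptor is no larger than the noise that one client incurs by fitting $d$ parameters. We call a population *clustered* if all its routers are one-hot. Nothing is assumed about cluster sizes, separation or singular values.

**Theorem 4.4 (Lower bound).** *Let $C\ge2$, $Cr\le d^\delta$, $d\le b\le d^{1+\delta}$ and $d^{1+\varepsilon}\le K\le d^3$. For every protocol with learned routing, there is a clustered population satisfying Assumptions 4.1–4.3 on which:*

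*(a) if the protocol is stateless,* $\displaystyle\ \mathcal E\gtrsim\frac{\sigma^2}{H}\cdot\frac{Crd}{\sqrt{K\log d}}$;

*(b) if the protocol is stateful,* $\displaystyle\ \mathcal E\gtrsim\frac{\sigma^2}{H}\cdot\frac{d^2}{Crb\sqrt K}$.

**Theorem 4.5 (Upper bound).** *Let $Cr\le\sqrt d$ and $K\le d^3$. Under Assumptions 4.1–4.3, there are polynomial-time stateless protocols with $b=O(Crd\log^5d)$ such that:*

*(a) with learned routing,* $\displaystyle\ \mathcal E\le\frac{\sigma^2}{H}\,\tilde O\Big(C+\frac{Crd}{\sqrt K}\Big)$;

*(b) with optimal routing on a clustered population,* $\displaystyle\ \mathcal E\le\frac{\sigma^2}{H}\,\tilde O\Big(\frac{Crd}{K}\Big)$.

**Corollary 4.6 (Square-root law).** *Let $C\ge2$, $Cr\le d^{\delta/2}$, $K\ge d^{1+\varepsilon}$ and $Crd\log^6d\le b\le d^{1+\delta}$. The minimax error of stateless protocols with learned routing is*
$$\frac{\sigma^2}{H}\,\tilde\Theta\Big(C+\frac{Crd}{\sqrt K}\Big).$$

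The term $C$ is what a client pays to fit its router when the adaptors are known. The second term is the price of finding the adaptors while nobody can route. It dominates until $K\approx(rd)^2$.

The corollary also addresses the question in [1] of how to trade $r$ against $C$. The number of clients must grow as the square of the product $Cr$, while the irreducible local cost depends on $C$ alone. When $Cr$ and $b/d$ are polylogarithmic, Theorem 4.4(b) shows that state and extra rounds do not improve the rate.

**Idea of the lower bound.** A protocol that has learned a little about the adaptors can aim later messages at them and learn faster. The usual way to exclude this is to show that the whole transcript is close to noise, and that gives only part (b). For part (a), we let the transcript carry polynomially many bits of information and show that they cannot be used for aiming.

The likelihood of one message is essentially a quartic polynomial in the adaptor factors. Its informativeness is therefore controlled by the posterior moment matrix of quartic polynomials. With suitable weights, this matrix is a martingale whose variance does not grow with $b$, $C$ or $r$. The moment matrix bounds the information gained. The information in turn bounds the higher moments that drive the matrix, which closes the argument. All proofs are in Appendix B.

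**Scope.** The lower bound does not cover dense updates of the base, which the experiments in [1] use. Some limit on messages is necessary, in view of the maximum likelihood rate in [8]. We have not optimized $\delta$, and the results are asymptotic in $d$.

## 5 Practical Implementation

The protocol of Theorem 4.5(a) never estimates a cluster assignment. Each client takes two independent gradient steps $\mathbf X,\mathbf X'$ from the same point. Clients in different clusters can cancel in the average of $\mathbf X$, but they cannot cancel in the average of $\mathbf X\mathbf X'^\top$.

The server learns row and column spaces from such products by subspace iteration, which needs only adaptor-sized messages. Inside these spaces it finds a span of $\tilde O(C)$ adaptors of rank $\tilde O(Cr)$. A client routes by projecting onto this span. The procedure is repeated $O(\log d)$ times to handle non-quadratic losses. Each client replays the earlier steps on its own data, so it needs no state. Appendix A gives the details.

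## 6 Conclusion

With a frozen base and adaptor-sized messages, learning the router turns a linear speedup into a square-root speedup. The following questions remain open.

- How long must messages be before the square-root law fails?
- Does the law hold for $K\le d$, and with the same dependence on $Cr$ for stateful clients?
- Does it survive dense base updates that the server sees only through secure aggregation?

## A Algorithm

From here on, we rescale $\mathbf W$ and the losses so that $\sigma^2/H=1$. Let $T=\lceil\log d\rceil$ and $J=\lceil10\kappa\log d\rceil$, and let $N$ be a sufficiently large constant. Split the clients into $3JT$ equal batches, and each client's queries into $J+1$ equal minibatches. Let $\operatorname{Proj}$ be the projection onto the Frobenius ball of radius $\sqrt d$.

**Sketch$(\mathbf F,w)$.** Each client holds an $n\times n$ matrix $\mathbf F$. If $Tw\ge n$, return the identity. Otherwise:

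1. Draw a standard Gaussian $\boldsymbol\Psi_0\in\mathbb R^{n\times Tw}$.
2. For $t=1,\dots,T$, each client of a fresh batch uploads $\frac12(\mathbf F+\mathbf F^\top)\boldsymbol\Psi_{t-1}$, using $O(\log^2d)$ bits per entry. The average is $\boldsymbol\Psi_t$.
3. Return the orthogonal projection onto the column space of $\boldsymbol\Psi_T$.

**Algorithm 1.** For each stage $j=1,\dots,J$:

1. Each client of this stage sets $\mathbf W_0=0$. For $i<j$, it computes $\mathbf W_i=\operatorname{Proj}\big(\mathcal S_i(\mathbf W_{i-1}-\mathbf g/\kappa)\big)$, where $\mathbf g$ is a fresh minibatch gradient at $\mathbf W_{i-1}$.
2. With two more minibatches at $\mathbf W_{j-1}$, it forms $\mathbf X=\mathbf W_{j-1}-\mathbf g/\kappa$ and $\mathbf X'=\mathbf W_{j-1}-\mathbf g'/\kappa$.
3. Set $\mathbf P=\text{Sketch}(\mathbf X\mathbf X'^\top,(N+1)Cr)$ and $\mathbf Q=\text{Sketch}(\mathbf X^\top\mathbf X',(N+1)Cr)$.
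4. Working in the space $\mathbf P\,\mathbb R^{d\times d}\,\mathbf Q$, set $\mathcal S_j=\text{Sketch}\big(\operatorname{vec}(\mathbf{PXQ})\operatorname{vec}(\mathbf{PX'Q})^\top,(N+1)C\big)$. Regard $\mathcal S_j$ as an orthogonal projection on $\mathbb R^{d\times d}$.

A new client runs the recursion of step 1 up to $i=J$ and outputs $\mathbf W_J$.

## B Proofs

We use the following standard facts.

- **Hypercontractivity** [20]. A polynomial $f$ of degree $j$ in Gaussian variables satisfies $\|f\|_q\le q^{j/2}\|f\|_2$ for $q\ge2$. Hence $\Pr(|f|\ge x\|f\|_2)\le\exp(-\Omega(x^{2/j}))$ for fixed $j$ and large $x$.
- **Wick's formula** [20]. Write $:\!\cdot\!:$ for Wick products. A product of Wick polynomials is the sum, over all partial pairings of slots from different factors, of the Wick polynomials with the contracted coefficient tensors. A Wick polynomial with coefficient tensor $\mathbf G$ of order $j$ has $L^2$ norm at most $\sqrt{j!}\,\|\mathbf G\|_F$, with equality for symmetric $\mathbf G$.
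- **Matrix Freedman** [21]. Suppose a symmetric $n\times n$ martingale starts at $0$, has increments of norm at most $a$, and has predictable quadratic variation of norm at most $v$. Then its top eigenvalue ever reaches $1$ with probability at most $n\exp(-1/(2v+2a/3))$.
- **Independent sums** [22]. Independent centered symmetric $n\times n$ matrices satisfy $\mathbb E\|\sum_i\mathbf F_i\|^2\lesssim\log(2n)\sum_i\mathbb E\|\mathbf F_i\|^2$. This follows from symmetrization and the matrix Khintchine inequality.
- **Hellinger decomposition** [14, Lemma 2]. In a blackboard protocol with independent inputs, let $\Pi_{\mathbf 0}$ and $\Pi_{\mathbf 1}$ be the transcript laws when all inputs have law $\mu_0$ and $\mu_1$, respectively. Let $\Pi_{\mathbf e_t}$ be the law when only input $t$ has law $\mu_1$. Then $h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\lesssim\sum_th^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_t})$.

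### B.1 The hard population

Let $C'=\lfloor C/2\rfloor$ and $R=C'r$. Partition $\{1,\dots,R\}$ into groups $G_1,\dots,G_{C'}$ of size $r$, and write $a\sim a'$ for indices in the same group. Draw $\xi=(\mathbf u_a,\mathbf v_a)_{a\le R}$ from the standard Gaussian measure $\gamma$ on $\mathbb R^{2dR}$. For a signal level $\omega\in[d^{-2},K^{-1/2}]$, put
$$\mathbf L_c=\alpha\sum_{a\in G_c}\mathbf u_a\mathbf v_a^\top,\qquad\alpha^2=\frac{C'\omega}{d},\qquad\lambda^2:=\mathbb E\|\mathbf L_c\|_F^2=Rd\omega\le d^{2/3}.$$
Each $\mathbf W^k$ is uniform over the $2C'$ matrices $\pm\mathbf L_c$, and $f^k(\mathbf W)=\frac12\|\mathbf W-\mathbf W^k\|_F^2$.

Let $\mathcal B$ be the set of $\xi$ with $0.8\lambda^2\le\|\mathbf L_c\|_F^2\le2\lambda^2$ for all $c$. Assumption 4.3 holds on $\mathcal B$. Since $\|\mathbf L_c\|_F^2/\lambda^2$ has variance $O(1/d)$, we have $\gamma(\mathcal B)=1-o(1)$. We will use the parameters
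$$B=\frac{R^2b}{d}\le d^{3\delta},\qquad\ell=B^6\log d\le d^{19\delta},\qquad\zeta=B\omega\sqrt d\le d^{3\delta-\varepsilon/2}.\tag{1}$$

Call a measure $\nu$ *diffuse* if it is supported on $\mathcal B$, has mass at most $2$, and satisfies $d\nu/d\gamma\le e^\ell$. Its density then has $L^{\ell/(\ell-1)}(\gamma)$ norm at most $2e$. By Hölder's inequality and hypercontractivity, every polynomial $f(\xi)$ of degree $j$ satisfies
$$\int f^2\,d\nu\le2e\,(2\ell)^j\|f\|_2^2.\tag{2}$$

A client's oracle answers are functions of $H$ Gaussian samples. Their mean $\mathbf Y\sim\mathcal N(\mathbf W^k,\mathbf I)$ is sufficient. So, given the past, the client's message $A\in\{0,1\}^b$ is a randomized function of $\mathbf Y$. We replace each message by a uniform one with probability $e^{-d}$, which changes all probabilities by $o(1)$.

Let $\mathbb E_0$ denote expectation under $\mathbf Y\sim\mathcal N(0,\mathbf I)$. Let $p$ be the resulting law of $A$, and let $\mathbb E_A$ average over $p$. Then $p(A)\ge e^{-2b}$. For any $F(\mathbf Y)$, Hölder's and Jensen's inequalities give
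$$\big|\mathbb E_0[F\mid A]\big|\le e\|F\|_{2b},\qquad\mathbb E_A\big(\mathbb E_0[F\mid A]\big)^2\le\|F\|_2^2.\tag{3}$$

### B.2 Bounding one message

Let $P_\xi$ be the true law of the message. The Hermite expansion of the Gaussian likelihood ratio gives
$$\frac{P_\xi(A)}{p(A)}=1+\sum_{m=2,4,\dots}\Delta_A^{(m)}(\xi),\qquad\Delta_A^{(m)}=\frac1{C'}\sum_c\frac1{m!}\Big\langle\mathbb E_0\big[:\!\mathbf Y^{\otimes m}\!:\,\big|\,A\big],\mathbf L_c^{\otimes m}\Big\rangle.$$
Define
$$z_A=\int\Delta_A^{(2)}d\gamma,\qquad\Gamma_A=\Delta_A^{(2)}-z_A,\qquad\Xi_A=\sum_{m\ge4}\Delta_A^{(m)}.$$
All three have mean zero over $A\sim p$.

**Lemma B.1 (Quartic approximation).** *For every $A$, we have $|z_A|\le1/4$ and $\|\Gamma_A\|_2\lesssim B\omega$. Also $\mathbb E_Az_A^2\lesssim B^2\omega^2$. For every diffuse $\nu$,*
$$\int\mathbb E_A\,\Xi_A^2\,d\nu\lesssim\omega^2d^{-\varepsilon/2}.$$

*Proof.* We have $z_A=\frac{R\omega}{2d}\mathbb E_0[\|\mathbf Y\|_F^2-d^2\mid A]$. The variable $\|\mathbf Y\|_F^2-d^2$ has $L^q$ norm $O(d\sqrt q)$ for $q\le d^2$. So (3) gives $|z_A|\lesssim R\omega\sqrt b\le\zeta=o(1)$ and $\mathbb E_Az_A^2\le R^2\omega^2$.

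For the other claims, the triangle inequality lets us treat a single $\mathbf L=\mathbf L_c$ in $\Delta^{(m)}_A$. Let $\mathbf L'$ be an independent copy. The inner product of two independent standard Gaussian vectors has $L^{2m}$ norm $O(\sqrt{md})$ for $m\le d$. Hence
$$\|\langle\mathbf L,\mathbf L'\rangle\|_{2m}\lesssim\alpha^2r^2md\le mR^2\omega\qquad(m\le d).\tag{4}$$
We now bound $\Delta^{(m)}$ in $L^2(\nu\otimes p)$ in three ranges of $m$.

*Case $m\le40/\varepsilon$.* We claim that, for every $A$,
$$\Big\|\Delta_A^{(m)}-\int\Delta_A^{(m)}d\gamma\Big\|_2\lesssim B\omega\,\zeta^{m/2-1}.\tag{5}$$
For $m=2$, this is the bound on $\Gamma_A$.

Take $\chi(\xi)$ with mean $0$ and $\|\chi\|_2=1$, and let $\mathbf T=\mathbb E[\chi\mathbf L^{\otimes m}]$. By duality and (3), it suffices to bound $\|\langle\mathbf T,:\!\mathbf Y^{\otimes m}\!:\rangle\|_{2b}$. Write $\mathbf Y=m^{-1/2}\sum_i\mathbf Y_i$ with independent standard Gaussian $\mathbf Y_i$. Then $\mathbb E[\mathbf Y_1\otimes\dots\otimes\mathbf Y_m\mid\mathbf Y]=m^{-m/2}:\!\mathbf Y^{\otimes m}\!:$. By Jensen's inequality, it suffices to bound the $L^{2b}$ norm of
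$$\alpha^m\sum_{a_1,\dots,a_m\in G_c}\mathbb E_\xi\Big[\chi\prod_{i=1}^m\mathbf u_{a_i}^\top\mathbf Y_i\mathbf v_{a_i}\Big].$$

Expand the product by Wick's formula in $\xi$. A pairing joins $\mathbf u$-slots to $\mathbf u$-slots and $\mathbf v$-slots to $\mathbf v$-slots, so it links the $\mathbf Y_i$ into disjoint paths and even cycles. A path gives a product of these matrices and their transposes, and a cycle gives the trace of such a product. Each term is a product of cycles times $\langle\mathbf T',\bigotimes\text{paths}\rangle$, where $\mathbf T'$ is deterministic and $\|\mathbf T'\|_F\lesssim\|\chi\|_2=1$. Since $\chi$ has mean zero, a nonzero term has at least one path. It therefore has at most $m/2-1$ cycles.

Let $\mathbf R$ be a path of length $j$ and $\mathbf G$ a fixed matrix. Given all factors but the first, $\langle\mathbf G,\mathbf R\rangle$ is Gaussian. Its standard deviation is at most $\|\mathbf G\|_F$ times the operator norms of the other factors, each of which has $L^{2b}$ norm $O(\sqrt b)$. Thus
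$$\|\langle\mathbf G,\mathbf R\rangle\|_{2b}\lesssim b^{j/2}\|\mathbf G\|_F.$$
This bound multiplies over independent paths. To see this, condition on all paths but one and apply it. Then use the triangle inequality in $L^b$ on the squared Frobenius norm of the remaining coefficient, and induct. A cycle is the case $\mathbf G=\mathbf I$, so it costs an extra factor $\sqrt d$. All paths and cycles are independent, so the total is $O\big((r^2\alpha^2b)^{m/2}d^{(m/2-1)/2}\big)$. Since $r^2\alpha^2b\le B\omega$, this proves (5).

For the mean, (3) and (4) give
$$\mathbb E_A\Big(\int\Delta_A^{(m)}d\gamma\Big)^2\le\frac{\mathbb E\langle\mathbf L,\mathbf L'\rangle^m}{m!}\lesssim(B\omega)^m.$$
The polynomial $\Delta_A^{(m)}$ has degree $2m$. By (2) and (1), for $m\ge4$ its norm in $L^2(\nu\otimes p)$ is at most a constant times
$$\ell^mB\omega\zeta^{m/2-1}\le\omega\,\ell^4B\zeta\le\omega d^{-\varepsilon/4}.$$

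*Case $40/\varepsilon<m\le d$.* Let the vector $\mathbf h_A$ list $\mathbb E_0[F\mid A]$ over an orthonormal basis of the $m$-th chaos of $\mathbf Y$. Then $\Delta_A^{(m)}=\langle\mathbf h_A,\mathbf x(\mathbf L)\rangle$, where $\langle\mathbf x(\mathbf L),\mathbf x(\mathbf L')\rangle=\langle\mathbf L,\mathbf L'\rangle^m/m!$. By (3) and hypercontractivity, $\mathbb E_A\mathbf h_A\mathbf h_A^\top\preceq\mathbf I$ and $\|\mathbf h_A\|\le e(2b)^{m/2}$. Hence $\|\mathbb E_A\mathbf h_A\mathbf h_A^\top\|_F\le e(2b)^{m/2}$. By Cauchy–Schwarz and (4),
$$\mathbb E_A\|\Delta_A^{(m)}\|_2^2=\big\langle\mathbb E_A\mathbf h_A\mathbf h_A^\top,\,\mathbb E\,\mathbf x\mathbf x^\top\big\rangle\le e(2b)^{m/2}\,\frac{\|\langle\mathbf L,\mathbf L'\rangle\|_{2m}^m}{m!}\le O(\zeta)^m.$$
By (2), the norm in $L^2(\nu\otimes p)$ is at most $O(\ell^2\zeta)^{m/2}\le d^{-\varepsilon m/8}$. These terms sum to $O(d^{-5})$.

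*Case $m>d$.* For $\xi\in\mathcal B$, (3) gives $\mathbb E_A\Delta_A^{(m)}(\xi)^2\le(2\lambda^2)^m/m!\le4^{-m}$.

Summing the three ranges and using $\omega\ge d^{-2}$ completes the proof. ∎

### B.3 Bounding the posterior moments

Let $\Pi_j$ be the projection onto the $j$-th chaos of $L^2(\gamma)$. Let the vector $\boldsymbol\phi(\xi)$ list $B^{-j/2}\chi(\xi)$, where $0\le j\le4$ and $\chi$ runs over an orthonormal basis of the $j$-th chaos. Its dimension is at most $d^5$. Call $\nu$ *regular* if it is diffuse and $\int\boldsymbol\phi\boldsymbol\phi^\top d\nu\preceq2\mathbf I$.

**Lemma B.2 (Variance of the moment matrix).** *If $\nu$ is regular, then $\int\Gamma_A^2\,d\nu\lesssim B^6\omega^2$ for every $A$, and*
$$\Big\|\mathbb E_A\Big(\int\boldsymbol\phi\boldsymbol\phi^\top\Gamma_A\,d\nu\Big)^2\Big\|\lesssim\omega^2.$$

*Proof.* We can write $\Gamma_A=\langle\mathbf y,\boldsymbol\phi\rangle$ with $\|\mathbf y\|^2\le B^4\|\Gamma_A\|_2^2$. With Lemma B.1, this gives the first claim.

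For the second, fix a unit vector $\mathbf x$. Put $g=\langle\mathbf x,\boldsymbol\phi\rangle\,d\nu/d\gamma$ and $g_j=\Pi_jg$. Then
$$\sum_{j\le4}B^{-j}\|g_j\|_2^2\le4,\qquad\|g_j\|_2^2\lesssim\ell^8\quad(j\le8).\tag{6}$$
The first bound holds because its left side is $\|(\int\boldsymbol\phi\boldsymbol\phi^\top d\nu)\mathbf x\|^2$. The second follows by testing $g$ against a polynomial of degree $j$ and using Cauchy–Schwarz in $L^2(\nu)$ and (2).

We must show that $\sum_{i\le4}B^{-i}\,\mathbb E_A\|\Pi_i(\Gamma_Ag)\|_2^2\lesssim\omega^2$. Since $\Gamma_A$ is even and quartic, only the terms $\Pi_i(\Gamma_Ag_j)$ with $j\le8$ and $i-j$ even contribute.

*Case $i>j$.* By hypercontractivity, $\|\Gamma_Ag_j\|_2\le\|\Gamma_A\|_4\|g_j\|_4\lesssim B\omega\|g_j\|_2$. Since $i\ge j+2$, the weighted term is $O(\omega^2B^{-j}\|g_j\|_2^2)$, which is $O(\omega^2)$ by (6).

For the other two cases, write $\Gamma_A$ in Wick form. Let
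$$\mathbf M=\mathbb E_0[\mathbf Y\otimes\mathbf Y-\mathbf I\mid A],\quad\mathbf M'=\mathbb E_0[\mathbf Y\mathbf Y^\top-d\mathbf I\mid A],\quad\mathbf M''=\mathbb E_0[\mathbf Y^\top\mathbf Y-d\mathbf I\mid A].$$
Then
$$\Gamma_A=\frac{\omega}{2d}\Big(\sum_{a\sim a'}:\!\mathbf M[\mathbf u_a,\mathbf v_a,\mathbf u_{a'},\mathbf v_{a'}]\!:+\sum_a:\!\mathbf u_a^\top\mathbf M'\mathbf u_a\!:+\sum_a:\!\mathbf v_a^\top\mathbf M''\mathbf v_a\!:\Big).\tag{7}$$
By Wick's formula, $\Pi_i(\Gamma_Ag_j)$ is a sum of $O(1)$ terms. Each contracts a fixed set of slots in one of the three sums with the coefficient tensor of $g_j$.

For a fixed array $\mathbf G$, (3) gives $\mathbb E_A\langle\mathbf M,\mathbf G\rangle^2\le2\|\mathbf G\|_F^2$. It also gives $\mathbb E_A\langle\mathbf M',\mathbf G\rangle^2\le2d\|\mathbf G\|_F^2$, and the same for $\mathbf M''$. Now consider a single summand of (7) with $n$ slots left free. Summing over the free indices shows that it multiplies the expected squared Frobenius norm by at most
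$$2d^n\ \text{ for }\mathbf M,\qquad2d^{n+1}\ \text{ for }\mathbf M'\text{ and }\mathbf M''.\tag{8}$$

*Case $i<j$.* Here $n\le1$ for $\mathbf M$, and $n=0$ for $\mathbf M'$ and $\mathbf M''$. So (8) is at most $2d$. There are $O(R^2)$ summands. By (6) and (1), the contribution is $O\big((\omega/d)^2R^4d\,\ell^8\big)=O(\omega^2)$.

*Case $i=j$.* Here $n=2$ for $\mathbf M$, and $n=1$ for $\mathbf M'$ and $\mathbf M''$. So (8) equals $2d^2$, and we cannot afford a factor of $R$.

For $\mathbf M'$ and $\mathbf M''$, different $a$ read disjoint blocks of the input tensor and write to disjoint blocks of the output. The same holds for the pairs $(a,a')$ in the first sum when one contracted slot belongs to $a$ and the other to $a'$. In these cases, the factor for the whole sum is still $2d^2$.

It remains to contract $(\mathbf u_a,\mathbf v_a)$, or symmetrically $(\mathbf u_{a'},\mathbf v_{a'})$. This map is the tensor product of the $d^2\times d^2$ matrix $\mathbf M$ with the matrix $(\mathbf 1\{a\sim a'\})_{a,a'}$, which has norm $r$. For unit vectors $\mathbf w,\mathbf w'$, conditional Cauchy–Schwarz and (3) give
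$$\langle\mathbf w',\mathbf M\mathbf w\rangle^2\le2\,\mathbb E_0[\langle\mathbf w',\mathbf Y\rangle^2\mid A]\;\mathbb E_0[\langle\mathbf w,\mathbf Y\rangle^2\mid A]+2\lesssim b\,\mathbb E_0[\langle\mathbf w,\mathbf Y\rangle^2\mid A]+1.$$
Maximizing over $\mathbf w'$ and averaging over $A$ yields $\|\mathbb E_A\mathbf M^2\|\lesssim b$. The factor is thus $O(r^2b)=O(d^2)$.

Altogether, $\mathbb E_A\|\Pi_j(\Gamma_Ag_j)\|_2^2\lesssim\omega^2\|g_j\|_2^2$, and (6) completes the proof. ∎

**Discussion.** The information in a message may grow polynomially with $B$, but the variance of the moment matrix does not grow at all. This is why Theorem 4.4(a) does not depend on $b$.

### B.4 Lower bounds

**Lemma B.3 (A client cannot succeed alone).** *For a fixed transcript $\tau$, let $\psi(\xi,\tau)$ be the probability that the new client achieves $\|\hat{\mathbf W}-\mathbf W^k\|_F^2\le\lambda^2/10$. Then $\int_{\mathcal B}\psi(\xi,\tau)\,d\gamma\le e^{-\Omega(d)}$.*

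*Proof.* First give the client $\mathbf Y\sim\mathcal N(0,\mathbf I)$, so that $\hat{\mathbf W}$ is independent of $\mathbf W^k$. On $\mathcal B$, success requires $\hat{\mathbf W}\ne0$ and $\langle\mathbf W^k,\mathbf w\rangle^2\ge0.7\lambda^2$, where $\mathbf w=\hat{\mathbf W}/\|\hat{\mathbf W}\|_F$. For fixed $\mathbf w$, the quadratic polynomial $\langle\mathbf L_c,\mathbf w\rangle$ has $L^2$ norm $\lambda/d$. So this event has probability $e^{-\Omega(d)}$.

On $\mathcal B$, the likelihood ratio of the true $\mathbf Y$ has second moment at most $e^{2\lambda^2}=e^{o(d)}$. Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 4.4(a).** Set $\omega=c_0/\sqrt{K\log d}$ for a small constant $c_0$, and condition on the public randomness. Let $\mathbb P$ be the true joint law of $\xi$ and the transcript $\tau=(A_1,\dots,A_K)$. At each step, $p$, $z$, $\Gamma$ and $\Xi$ are determined by the earlier messages.

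*Step 1: a surrogate process.* Let $\tilde\Gamma_A$ be $\Gamma_A\mathbf 1\{|\Gamma_A|\le d^{-1/4}\}$ minus its mean over $A\sim p$. Since $\|\Gamma_A\|_2\lesssim d^{-1/2}$, hypercontractivity gives
$$\mathbb E_A\|\tilde\Gamma_A-\Gamma_A\|_2^2\le\exp(-\Omega(d^{1/8})).$$
This remains negligible after multiplication by $e^{2\ell}d^{O(1)}$. So Lemma B.2 holds with $\tilde\Gamma$ in place of $\Gamma$. Likewise, the last bound of Lemma B.1 holds with $\Xi+\Gamma-\tilde\Gamma$ in place of $\Xi$.

Let $\mathbb Q$ be the law of a transcript whose messages are drawn from $p(A)(1+z_A)$. It does not depend on $\xi$. Put $D_t(\xi)=\tilde\Gamma_{A_t}(\xi)/(1+z_{A_t})$. Then $|D_t|\le3d^{-1/4}$, and $D_t$ has conditional mean zero under $\mathbb Q$.

Starting from $\Lambda_0=1$, define
$$\Lambda_t(\xi)=\Lambda_{t-1}(\xi)\big(1+D_t(\xi)\mathbf 1\{\xi\text{ is active at }t\}\big),\qquad\mathbf S_t=\int\boldsymbol\phi\boldsymbol\phi^\top\Lambda_t\,d\gamma.$$
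Here $\xi$ is *active at $t$* if $\xi\in\mathcal B$, $\Lambda_{t-1}(\xi)\le e^\ell$ and $\|\mathbf S_{t-1}\|\le2$. An inactive point stays inactive. The restriction $\nu_t$ of $\Lambda_{t-1}\gamma$ to the active points is regular, since its mass is at most a diagonal entry of $\mathbf S_{t-1}$.

Each $\Lambda_t(\xi)$ is a positive $\mathbb Q$-martingale. So $\tilde{\mathbb P}=\Lambda_K\cdot(\gamma\otimes\mathbb Q)$ is a probability law under which $\xi\sim\gamma$. While $\xi$ is active, the messages under $\tilde{\mathbb P}$ have law
$$\tilde P_\xi(A)=p(A)\big(1+z_A+\tilde\Gamma_A(\xi)\big)\ge p(A)/2.$$

*Step 2: the moment matrix stays bounded.* Under $\mathbb Q$, $\mathbf S_t$ is a martingale with $\mathbf S_0\preceq\mathbf I$. Its increments $\int\boldsymbol\phi\boldsymbol\phi^\top D_t\,d\nu_t$ have norm at most $6d^{-1/4}$. By Lemma B.2, its predictable variation has norm $O(K\omega^2)=O(c_0^2/\log d)$. For small $c_0$, matrix Freedman gives $\mathbb Q(\|\mathbf S_K\|>2)\le1/d$. We always have $\int\Lambda_K\,d\gamma\le\|\mathbf S_K\|\le3$. Hence $\tilde{\mathbb P}(\|\mathbf S_K\|>2)\le3/d$.

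*Step 3: the density stays bounded.* By $(1+x)\log(1+x)\le x+x^2$ and Lemma B.2,
$$\tilde{\mathbb E}\log\Lambda_K\le\sum_t\mathbb E_{\mathbb Q}\int D_t^2\,d\nu_t\lesssim KB^6\omega^2\le B^6.$$
The negative part of $\log\Lambda_K$ has $\tilde{\mathbb P}$-mean at most $1$, because $x\log(1/x)\le1$. Markov's inequality gives $\tilde{\mathbb P}(\Lambda_K>e^\ell)\lesssim1/\log d$.

*Step 4: return to the true process.* Let $y_t=P_\xi(A_t)/\tilde P_\xi(A_t)-1$ while $\xi$ is active, and $y_t=0$ otherwise. These are martingale differences under $\tilde{\mathbb P}$, and
$$\sum_t\tilde{\mathbb E}y_t^2\le2\sum_t\mathbb E_{\mathbb Q}\int\mathbb E_A(\Xi_A+\Gamma_A-\tilde\Gamma_A)^2d\nu_t\lesssim K\omega^2d^{-\varepsilon/2}=o(1).$$
So $|\sum_ty_t|+\sum_ty_t^2\le1/4$ with probability $1-o(1)$, and in that case $\prod_t(1+y_t)\ge1/2$.

Let $\mathcal G$ be the event that this holds, $\xi\in\mathcal B$, $\Lambda_K(\xi)\le e^\ell$ and $\|\mathbf S_K\|\le2$. We have shown that $\tilde{\mathbb P}(\mathcal G)=1-o(1)$. On $\mathcal G$, the point $\xi$ is active throughout, so $d\mathbb P/d\tilde{\mathbb P}=\prod_t(1+y_t)\ge1/2$. By Lemma B.3, $\tilde{\mathbb E}[\mathbf 1_{\mathcal G}\psi]\le e^{\ell-\Omega(d)}=o(1)$. Therefore
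$$\mathbb P\big(\xi\in\mathcal B,\ \|\hat{\mathbf W}-\mathbf W^k\|_F^2>\lambda^2/10\big)\ge\tfrac12\tilde{\mathbb E}[\mathbf 1_{\mathcal G}(1-\psi)]\ge\tfrac12-o(1).$$
After averaging over the public randomness, some $\xi\in\mathcal B$ has $\mathcal E\gtrsim\lambda^2=Rd\omega$. Since $R\ge Cr/3$, the claim follows. ∎

**Proof of Theorem 4.4(b).** Set $\omega=c_0/(B\sqrt K)$, and include the public randomness in the transcript. For each $\xi$, apply the Hellinger decomposition with $\mu_0=\mathcal N(0,\mathbf I)$ and $\mu_1$ equal to the true law of $\mathbf Y$.

In the $t$-th term, condition on the public randomness and on the other clients' data and coins. Their law does not involve $\xi$. The transcript is then determined by the $b$ bits of client $t$, which form a message in the sense of Section B.1. So the term is at most the average of $\mathbb E_A(z_A+\Gamma_A+\Xi_A)^2$, up to a constant factor and an additive $O(e^{-d})$.

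The restriction of $\gamma$ to $\mathcal B$ is diffuse, so Lemma B.1 gives
$$\int_{\mathcal B}h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\,d\gamma\lesssim KB^2\omega^2=c_0^2.$$
For small $c_0$, the law of $(\xi,\tau)$ is thus within total variation $1/4$ of $\gamma\otimes\Pi_{\mathbf 0}$. By Lemma B.3, some $\xi\in\mathcal B$ has $\mathcal E\gtrsim\lambda^2=c_0d^2/(Rb\sqrt K)$. ∎

### B.5 Upper bounds

In Sketch, let $\boldsymbol\Sigma$ be the population mean of $\frac12(\mathbf F+\mathbf F^\top)$ and $\hat{\boldsymbol\Sigma}_t$ its average over batch $t$. Put $\eta=\max_t\|\hat{\boldsymbol\Sigma}_t-\boldsymbol\Sigma\|$ and $\boldsymbol\Phi=\hat{\boldsymbol\Sigma}_T\cdots\hat{\boldsymbol\Sigma}_1$.

In all our uses, $n\le d^2$, and every $\|\mathbf F\|\le d^{O(1)}$ except with exponentially small probability. So $O(T\log d)$ bits per entry ensure $\|\boldsymbol\Psi_T-\boldsymbol\Phi\boldsymbol\Psi_0\|\le d^{-10T}$.

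**Lemma B.4 (Sketching without an eigengap).** *With probability $1-O(d^{-10})$, every unit vector $\mathbf x$ orthogonal to the columns of $\boldsymbol\Psi_T$ satisfies*
$$\|\boldsymbol\Sigma\mathbf x\|\lesssim s_{w+1}(\boldsymbol\Sigma)+T\eta+d^{-10},$$
*with an absolute implied constant.*

*Proof.* Let $\mathbf y=\boldsymbol\Phi^\top\mathbf x$. We bound $\|\mathbf y\|$ from both sides.

Weyl's inequality for products gives $s_{Tw+1}(\boldsymbol\Phi)\le(s_{w+1}(\boldsymbol\Sigma)+\eta)^T$. This bounds the component of $\mathbf y$ outside the top $Tw$ right singular vectors $\mathbf V$ of $\boldsymbol\Phi$. Since $\boldsymbol\Psi_0$ is independent of $\boldsymbol\Phi$, the matrix $\mathbf V^\top\boldsymbol\Psi_0$ is square and standard Gaussian. With probability $1-O(d^{-10})$, its least singular value is at least $d^{-12}$ [23] and $\|\boldsymbol\Psi_0\|\le d^3$. Also $\|\boldsymbol\Psi_0^\top\mathbf y\|\le d^{-10T}$. Solving for $\mathbf V^\top\mathbf y$ gives
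$$\|\mathbf y\|\le d^{16}\big(s_{w+1}(\boldsymbol\Sigma)+\eta+d^{-10}\big)^T.$$

For the other direction, let $\mathbf e$ be a unit vector and $\mathbf e'=\hat{\boldsymbol\Sigma}_t\mathbf e/\|\hat{\boldsymbol\Sigma}_t\mathbf e\|$. By symmetry, $\|\hat{\boldsymbol\Sigma}_t\mathbf e'\|\ge\langle\mathbf e,\hat{\boldsymbol\Sigma}_t\mathbf e'\rangle=\|\hat{\boldsymbol\Sigma}_t\mathbf e\|$. Hence $\|\boldsymbol\Sigma\mathbf e'\|\ge\|\boldsymbol\Sigma\mathbf e\|-2\eta$. If $\|\boldsymbol\Sigma\mathbf x\|>2T\eta$, applying this along the product gives $\|\mathbf y\|\ge(\|\boldsymbol\Sigma\mathbf x\|-2T\eta)^T$. Taking $T$-th roots of the two bounds completes the proof. ∎

**Proof of Theorem 4.5(a).** If $K<3JT$, output $0$. Otherwise, run Algorithm 1. The projections $\mathbf P,\mathbf Q$ have rank $O(Cr\log d)$. So the messages have $O(Crd\log^3d+C^3r^2\log^5d)=O(Crd\log^5d)$ bits.

Let $e_j^2=\mathbb E\|\mathbf W_j-\mathbf W^k\|_F^2$ for a fresh client, given $\mathcal S_1,\dots,\mathcal S_j$. Always $e_j\le2\sqrt d$. Fix a stage $j$, and put
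$$\bar{\mathbf X}=\mathbf W_{j-1}-\nabla f^k(\mathbf W_{j-1})/\kappa,\qquad\mathbf E=\bar{\mathbf X}-\mathbf W^k,\qquad\bar e^2=\mathbb E\|\mathbf E\|_F^2.$$
An exact gradient step is a $(1-1/\kappa)$-contraction. So $\bar e\le(1-1/\kappa)e_{j-1}$ and $\|\bar{\mathbf X}\|_F\le3\sqrt d$.

The matrices $\mathbf X,\mathbf X'$ equal $\bar{\mathbf X}$ plus independent Gaussian noise of entrywise variance $O(\log d)$. The three sketches therefore have means
$$\boldsymbol\Sigma_1=\mathbb E\,\bar{\mathbf X}\bar{\mathbf X}^\top,\qquad\boldsymbol\Sigma_2=\mathbb E\,\bar{\mathbf X}^\top\bar{\mathbf X},\qquad\boldsymbol\Sigma_3=\mathbb E\operatorname{vec}(\mathbf P\bar{\mathbf X}\mathbf Q)\operatorname{vec}(\mathbf P\bar{\mathbf X}\mathbf Q)^\top.$$
In each sketch, $\mathbb E\|\mathbf F\|^2=\tilde O(d^2)$. For the third, this uses $(Cr)^2\le d$. By the bound on independent sums, the largest deviation $\eta_j$ in this stage satisfies $\mathbb E\eta_j=\tilde O(d/\sqrt K)$.

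Let $\mathcal U$ and $\mathcal V$ be the joint column and row spaces of the adaptors. Each has dimension at most $Cr$. The compression of $\boldsymbol\Sigma_1$ to $\mathcal U^\perp$ has trace at most $\bar e^2$. By interlacing,
$$s_{(N+1)Cr+1}(\boldsymbol\Sigma_1)\le\frac{\bar e^2}{NCr},$$
and likewise for $\boldsymbol\Sigma_2$. Compressing away the span of the $\mathbf P\mathbf L_c\mathbf Q$ gives $s_{(N+1)C+1}(\boldsymbol\Sigma_3)\le\bar e^2/(NC)$.

The projection $\mathrm{Id}-\mathcal S_j$ is the sum of three mutually orthogonal projections:
$$\mathcal R_1\mathbf W=(\mathbf I-\mathbf P)\mathbf W,\qquad\mathcal R_2\mathbf W=\mathbf P\mathbf W(\mathbf I-\mathbf Q),\qquad\mathcal R_3\mathbf W=\mathbf{PWQ}-\mathcal S_j\mathbf W.$$
Define smaller orthogonal projections $\mathcal N_i\preceq\mathcal R_i$ as follows.

- $\mathcal N_1$ projects the columns onto $(\mathbf I-\mathbf P)\mathcal U$.
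- $\mathcal N_2$ multiplies by $\mathbf P$ on the left and projects the rows onto $(\mathbf I-\mathbf Q)\mathcal V$.
- $\mathcal N_3$ projects onto the span of the $\mathcal R_3\mathbf L_c$.

Then $\mathcal R_i\mathbf W^k=\mathcal N_i\mathbf W^k$ for every client, so
$$\mathcal S_j\bar{\mathbf X}-\mathbf W^k=\Big(\mathcal S_j+\sum_i\mathcal N_i\Big)\mathbf E-\sum_i\mathcal N_i\bar{\mathbf X}.\tag{9}$$
The first term is an orthogonal projection of $\mathbf E$, so its $L^2$ norm is at most $\bar e$. Next, $\mathbb E\|\mathcal N_i\bar{\mathbf X}\|_F^2$ is at most the trace of $\boldsymbol\Sigma_i$ on a subspace orthogonal to the $i$-th sketch. That subspace has dimension at most $Cr$, $Cr$ and $C$, respectively. By Lemma B.4,
$$\sum_i\mathbb E\|\mathcal N_i\bar{\mathbf X}\|_F^2\lesssim\bar e^2/N+Cr(T\eta_j+d^{-10}).$$

Choose $N$ so that the first term contributes at most $(\bar e/2\kappa)^2$. The minibatch noise projected by $\mathcal S_j$ has mean square $\tilde O(C)$, and $\operatorname{Proj}$ does not increase the distance to $\mathbf W^k$. Hence
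$$e_j\le\Big(1-\frac1{2\kappa}\Big)e_{j-1}+\tilde O\big(\sqrt{C+Cr\eta_j}\big).$$
Unrolling and taking $L^2$ norms over training gives $\mathbb Ee_J^2=\tilde O(C+Crd/\sqrt K)$. The failure events of Lemma B.4 add only $O(d^{-8})$. ∎

**Proof of Theorem 4.5(b).** Use $J$ stages of $T+1$ batches, or output $0$ if there are too few clients. Clients also upload their cluster index. The server treats each cluster $c$, of probability $p_c$, separately. It keeps an iterate $\mathbf W_c$, initially $0$.

A client of cluster $c$ forms $\mathbf X=\mathbf W_c-\mathbf g/\kappa$, where $\mathbf g$ averages its $H$ gradients at $\mathbf W_c$. Let $\bar{\mathbf X}=\mathbb E[\mathbf X\mid c]$. All clients of the cluster have minimizer $\mathbf L_c$, so
$$\bar e:=\|\bar{\mathbf X}-\mathbf L_c\|_F\le(1-1/\kappa)\|\mathbf W_c-\mathbf L_c\|_F.$$
Run Sketch with $\mathbf F=\left(\begin{smallmatrix}0&\mathbf X\\\mathbf X^\top&0\end{smallmatrix}\right)$ and $w=2(N+1)r$. Let $\mathbf P$ project onto the column space of the top block of $\boldsymbol\Psi_T$. The last batch uploads $\mathbf{PX}$, which has $\tilde O(rd)$ coordinates. The new iterate is $\operatorname{Proj}$ of their average. Empty averages are set to $0$.

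The number $n_c$ of clients of cluster $c$ in a batch is binomial, so $\mathbb E[1/(1+n_c)]=\tilde O(1/(Kp_c))$. Hence $\mathbb E\eta^2=\tilde O(d/(Kp_c))$, and the last average estimates $\mathbf P\bar{\mathbf X}$ with mean squared error $\tilde O(rd/(Kp_c))$.

Since $s_{w+1}(\boldsymbol\Sigma)=s_{(N+1)r+1}(\bar{\mathbf X})\le\bar e/\sqrt{Nr}$, Lemma B.4 gives
$$\|(\mathbf I-\mathbf P)\bar{\mathbf X}\|\lesssim\bar e/\sqrt{Nr}+T\eta+d^{-10}.$$
As in (9), $\|\mathbf P\bar{\mathbf X}-\mathbf L_c\|_F\le\bar e+\sqrt r\,\|(\mathbf I-\mathbf P)\bar{\mathbf X}\|$. The same recursion as in part (a) then gives
$$\mathbb E\|\mathbf W_c-\mathbf L_c\|_F^2\le\tilde O\big(rd/(Kp_c)\big)+O(d^{-8})$$
after $J$ stages. A new client outputs the iterate of its cluster. Summing with weights $p_c$ completes the proof. ∎

**Proof of Corollary 4.6.** The upper bound is Theorem 4.5(a), using at most $d^3$ clients. The term $Crd/\sqrt K$ in the lower bound comes from Theorem 4.4(a) when $K\le d^3$, and it is below $1$ otherwise.

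For the term $C$, take quadratic losses, $\mathbf L_C=0$, and $\mathbf L_c=\sqrt d\,\mathbf e_c\mathbf e_c^\top$ for $c<C$. Let the $\pi_c^k$ with $c<C$ be independent and uniform on $[0,d^{-1/2}]$. The new client must then estimate $C-1$ independent uniform variables on $[0,1]$ in unit Gaussian noise, and the transcript is independent of them. Its error is $\Omega(C)$. ∎
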